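\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\inc}{\operatorname{inc}}
\newcommand{\dec}{\operatorname{dec}}
\newcommand{\Rep}{\operatorname{Rep}}

\title{Deadlock Safety on General Networks Has a\\ Triply Exponential Worst-Case Cutoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Items travel along given routes in a network whose vertices have finite buffers, and the Deadlock Safety Problem asks whether all of them can be delivered. Strong deadlock sets give an exact criterion when every buffer has at least two slots. Weak deadlock sets give one on trees when the state is \emph{wise}, i.e., all one-slot buffers are empty. Neither criterion counts: given the one-slot buffers, they only need to know which routes occur and which buffers are full.

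We determine how far an exact criterion must count on general networks. On a connected network with $m$ edges, the number of items on a route and the number of free slots in a buffer matter only up to a cutoff of $2^{2^{2^{O(m)}}}$. We construct networks where $2^{2^{2^{\Omega(m)}}}$ is needed, already for wise states with a single one-slot buffer. Moreover, for each fixed $K$, the strongest sufficient condition for deadlock that counts only up to $K$ is \textsc{expspace}-complete on general networks, so it provably cannot be tested in polynomial time. On trees and for $K=1$, this condition is a slight extension of weak deadlock sets and can be tested in polynomial time.
\end{abstract}

\section{Introduction}

Trains, packets and parts on a factory floor all hold their current place while they wait for the next one, and so they may block one another forever. In the \emph{Deadlock Safety Problem}~\cite{arbib}, each vertex $v$ of a network has $b(v)$ slots and each item has a prescribed route. One has to decide whether some order of the moves delivers every item.

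The problem is \textsc{np}-hard, even on trees with $b\le3$~\cite{arbib}, but some important cases have simple characterizations. B\l a\.zewicz et al.~\cite{blazewicz} show that for $b\ge2$ the only obstructions are \emph{strong deadlock sets}, i.e., sets of full vertices whose items all wait for vertices of the set. Oriolo and Russo Russo~\cite{oriolo} allow \emph{unit} vertices, those with $b(v)=1$, and call a state \emph{wise} if these are empty. They introduce \emph{weak deadlock sets}, prove that a wise state without one is safe, and prove the converse on trees. They end with a state that is bound to deadlock for no reason that these sets detect, which raises the question of what a complete family of obstructions should look like.

Our starting point is that these criteria do not count. They do not ask whether a route carries one item or a thousand, or whether a large buffer has one free slot or a thousand. One might hope to reach other networks with better obstructions of the same kind, or with obstructions that count up to a small number.

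\smallskip
{\bf Our contribution.}
We show that on general networks this hope fails, and we measure by how much. The \emph{cutoff} of a network is the least $K$ such that safety depends only on the set of unit vertices and on the numbers of items per route and of free slots per vertex, each truncated at $K$.

Every connected network with $m$ edges has cutoff at most $2^{2^{2^{m+2}}}$, so a finite table decides safety on it for all buffer sizes (Theorem~\ref{upper}). Our main result is that this is tight up to a constant factor in the top exponent (Theorem~\ref{lower}). The lower bound holds for wise states with exactly one unit vertex. Thus a single empty one-slot buffer takes us from a criterion that does not count to a triply exponential cutoff. The networks of the construction have cycles and vertices of large degree, and they carry exponentially many distinct routes. With $O(m)$ distinct routes of at most five edges each, the bound is doubly exponential, and this is tight in the same sense.

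We then give up exactness and ask for the strongest \emph{sufficient} condition for deadlock that counts up to a fixed $K$. On trees and for $K=1$, it says that a weak deadlock set appears after deleting some items, and it can be tested in polynomial time (Theorem~\ref{trees}). In this sense the obstruction of~\cite{oriolo} is essentially optimal on trees. On general networks the condition is \textsc{expspace}-complete for every $K\ge1$ (Theorem~\ref{expspace}). Hence no polynomial-time, or even polynomial-space, test can match it, and this conclusion needs no unproved assumption.

\smallskip
Definitions and examples complete this section, and Section~\ref{lit} discusses earlier work. Section~\ref{one} deals with criteria that count to one and Section~\ref{up} with the upper bound. Section~\ref{prog} introduces route programs, and Section~\ref{sim} simulates them in a network and derives the lower bounds. Section~\ref{end} lists some open questions.

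\subsection{Definitions}

We use the model of~\cite{oriolo}. An \emph{instance} consists of an undirected network $G(V,E)$, integer sizes $b(v)\ge1$ and a \emph{state}. A state places $\sigma(v)\le b(v)$ items at each vertex $v$ and gives each item a \emph{route}, a simple path with at least one edge from its vertex to its \emph{destination}. A vertex is \emph{free} if $\sigma(v)<b(v)$ and \emph{full} otherwise.

A \emph{move} takes an item to the next vertex of its route, which must be free, and shortens the route accordingly. If that vertex is the destination, the item is delivered and disappears. An instance is \emph{safe} if some sequence of moves delivers all items, and \emph{bound to deadlock} otherwise. We write \textsc{dsp} for the problem of deciding which is the case.

\begin{definition}[Count vector]
The count vector $x$ of an instance has an entry $x(v):=b(v)-\sigma(v)$ for each vertex $v$, and an entry $x(P)$, the number of items with route $P$, for each simple path $P$ with at least one edge.
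\end{definition}

Together with $G$, this vector determines the instance, because $b(v)$ is the sum of $x(v)$ and of the entries $x(P)$ with $P$ starting at $v$.

\begin{definition}[Alike instances, cutoff]
Let $K\ge1$. Two instances on the same network, with count vectors $x$ and $x'$, are $K$-alike if they have the same unit vertices and $\min(x,K)=\min(x',K)$ entry by entry. The cutoff $\kappa(G)$ is the least $K$ such that any two $K$-alike instances on $G$ are both safe or both bound to deadlock.
\end{definition}

\begin{definition}[Forced instance]
An instance is $K$-forced if every instance that is $K$-alike to it is bound to deadlock.
\end{definition}

A criterion \emph{counts up to $K$} if it gives the same answer on $K$-alike instances. A sufficient condition for deadlock that counts up to $K$ can only hold on $K$-forced instances. Being $K$-forced is itself such a condition, so it is the strongest one.

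\begin{lemma}\label{free}
An instance is safe if and only if some sequence of moves makes all vertices free at the same time.
\end{lemma}

\begin{proof}
In the empty state all vertices are free. Conversely, if all vertices are free, then any item can travel its whole route, after which all vertices are free again.
\end{proof}

\subsection{Examples}

\paragraph*{Example 1.}
The unexplained state of~\cite{oriolo} lives on a line $A,B,C,D,E$ with sizes $1,1,3,1,1$. Each of $A,B,C$ holds an item with destination $E$, and each of $C,D,E$ holds an item with destination $A$. It is bound to deadlock. Now give $C$ a fourth slot. The items at $A$ and $B$ can both enter $C$, then the three items bound for $A$ can be delivered, and then the others. The two instances are $1$-alike, so no criterion that counts to one can explain the first.

\paragraph*{Example 2.}
Take a star with a unit center $Z$ and leaves $A,B,C$ of size two. Two items have route $(A,Z,B)$, two have route $(B,Z,A)$, and one has route $(Z,C)$. Once the last item has left, the first item to enter $Z$ causes a deadlock. The same happens in every $1$-alike instance, so this instance is $1$-forced.

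\section{Related literature}\label{lit}

{\bf Complexity results.}
Arbib, Italiano and Panconesi~\cite{arbib} prove that \textsc{dsp} is \textsc{np}-hard on grids with $b=1$ and on trees with $b\le 3$. Further hard and easy cases appear in~\cite{abrahamsen,lawley}. The criterion for $b\ge2$ is due to~\cite{blazewicz}; see also~\cite{reveliotis}, and~\cite{doshi} for its use in railways. These hardness results concern a single, explicitly listed state, for which the problem is in \textsc{np}. We are not aware of earlier bounds on the cutoff of \textsc{dsp}.

\smallskip
{\bf Cutoffs and classifiers.}
Fajstrup~\cite{fajstrup} considers copies of a thread that share resources of fixed capacities. She proves that deadlock freedom for any number of copies follows from deadlock freedom for as many copies as the total capacity. In our setting the capacities grow with the number of items, and the question is whether deadlock can be avoided. Nazeem et al.~\cite{nazeem} describe the safe states of a system with fixed capacities by linear inequalities. Remark~\ref{linear} limits descriptions of this type that are valid for all capacities.

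\smallskip
{\bf Petri nets.}
Lemma~\ref{free} turns \textsc{dsp} into a coverability problem for a Petri net. Coverability is \textsc{expspace}-complete by theorems of Lipton~\cite{lipton} and Rackoff~\cite{rackoff}. Our upper bound applies Rackoff's argument in the sharper form of K\"unnemann et al.~\cite{kunnemann}, and our lower bounds start from Lipton's programs. Close in spirit is the work of Jan\v car, Leroux and Val\r u\v sek~\cite{jancar}. They show that the existence of a live marking in a conservative net is \textsc{expspace}-complete, and that doubly exponentially many tokens suffice.

These lower bounds choose the transitions of the net freely. In \textsc{dsp} a transition can only advance one item along a simple path, and without unit vertices this is too weak to force any counting. What is new here is a simulation that needs just one unit vertex, and the use of the routes as a memory that stores an exponentially larger program. The general idea that a succinct description costs one more exponential goes back to~\cite{galperin}.

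\section{Criteria that count to one}\label{one}

We first recall the known criteria. The \emph{follower} on a route is its second vertex. The \emph{wise follower} is the first vertex after the start that is the destination or is not an empty unit vertex. A non-empty set $Q$ of full vertices is a \emph{strong} (respectively \emph{weak}) \emph{deadlock set} if it contains the follower (respectively the wise follower) on every route that starts in $Q$. The items in a strong deadlock set can never move.

\begin{theorem}[\cite{blazewicz}]
An instance with $b\ge2$ is safe if and only if it has no strong deadlock set.
\end{theorem}

\begin{theorem}[{\cite[Theorems 2 and 3]{oriolo}}]\label{orr}
On a tree, an instance with a weak deadlock set is bound to deadlock. On any network, a wise instance without weak deadlock sets is safe.
\end{theorem}

All of these conditions count to one. Example~2 is $1$-forced and has no weak deadlock set, but only because the item at $Z$ hides the set $\{A,B\}$. We show that on trees nothing else is missed.

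\begin{definition}[Latent deadlock set]
For $Q\subseteq V$, the $Q$-stop of a route is its first vertex after the start that is the destination, is not a unit vertex, or lies in $Q$. A non-empty set $Q$ of full vertices is a latent deadlock set if it contains the $Q$-stop of every route that starts in $Q$.
\end{definition}

Equivalently, $Q$ is a weak deadlock set after all items outside $Q$ are deleted.

\begin{theorem}\label{trees}
An instance on a tree is $1$-forced if and only if it has a latent deadlock set. This can be tested in polynomial time.
\end{theorem}

\begin{proof}
Deleting items preserves safety, since their moves can simply be omitted. By Theorem~\ref{orr}, an instance on a tree with a latent deadlock set is therefore bound to deadlock. It is $1$-forced because $1$-alike instances have the same latent deadlock sets.

To find such a set, let $Q_0$ be the set of full vertices. As long as some route $P_i$ starts at a vertex $u_i\in Q_i$ and has its $Q_i$-stop $v_i$ outside $Q_i$, put $Q_{i+1}:=Q_i\setminus\{u_i\}$. If the process ends with a non-empty set, that set is a latent deadlock set. Suppose that it ends with the empty set. It suffices to exhibit a safe $1$-alike instance.

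Let $n:=|V|$. Replace by $2^n$ every positive entry of the count vector that belongs to a non-unit vertex or to a route starting at one. This gives a $1$-alike instance. We maintain the following property before step $i$: the vertices of $Q_i$ have their initial contents, the unit vertices outside $Q_i$ are empty, and the other vertices outside $Q_i$ have at least $2^{n-i}$ free slots. It holds for $i=0$.

In step $i$ we move $2^{n-i-1}$ items with route $P_i$ to $v_i$, one at a time, or a single item if $u_i$ is a unit vertex. The vertices in between are empty unit vertices. The vertex $v_i$ is either the destination or a non-unit vertex that loses at most $2^{n-i-1}$ free slots. So the property is preserved. After at most $n$ steps all vertices are free, and Lemma~\ref{free} applies.
\end{proof}

\section{An upper bound on the cutoff}\label{up}

The \emph{dimension} $d$ of an instance is $|V|$ plus the number of distinct suffixes, with at least one edge, of its routes. Only the corresponding $d$ entries of the count vector can ever be positive. A move along a route $P$ with follower $v$ requires $x(P)\ge1$ and $x(v)\ge1$. It adds a fixed vector to $x$, decreases these two entries by at most one, and decreases no other entry. The next proof is the argument of~\cite{kunnemann,rackoff}, written out for this setting.

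\begin{lemma}\label{short}
Let an instance of dimension $d$ be safe, and let $K:=2^{2^{d+3}}$. Then fewer than $K$ moves suffice to make all vertices free, and every $K$-alike instance is safe.
\end{lemma}

\begin{proof}
Let $S$ be a subset of the $d$ entries and let $x\in\mathbb N^S$. A sequence of moves is \emph{$S$-good} for $x$ if, when the entries outside $S$ are ignored, all its requirements are met and all vertex entries end up positive. Let $L_i$ be the least integer such that, whenever $|S|\le i$ and $x\in\mathbb N^S$ has an $S$-good sequence, it has one with fewer than $L_i$ moves. Clearly $L_0=1$.

Let $|S|=i\ge1$. Call $x$ \emph{thin} if its sorted entries $x_1\le\dots\le x_i$ satisfy $x_j<L_{j-1}$ for all $j$. There are at most $T:=i!\,L_0\cdots L_{i-1}$ thin vectors. Suppose that $x$ has an $S$-good sequence and is not thin, say $x_j\ge L_{j-1}$. Let $S'$ consist of its $j-1$ smallest entries. There is an $S'$-good sequence with fewer than $L_{j-1}\le L_{i-1}$ moves. The other entries stay positive along it, so it is $S$-good.

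A shortest $S$-good sequence repeats no vector. Within $T$ moves it therefore ends or reaches a vector that is not thin. Hence $L_i\le T+L_{i-1}\le2T$. For $\Lambda_i:=\log_2(L_0\cdots L_i)$ this gives $\Lambda_i\le2\Lambda_{i-1}+i^2$, because $2\cdot i!\le2^{i^2}$. So
\[
\log_2L_d\le\Lambda_d\le2^d\sum_{i\ge1}i^2/2^i=6\cdot2^d ,
\]
and the first claim follows from Lemma~\ref{free}. The same moves make all vertices free in a $K$-alike instance, since an entry in which the two instances differ starts at $K$ or more and stays positive.
\end{proof}

\begin{theorem}\label{upper}
Every connected network $G$ with $m\ge1$ edges has $\kappa(G)\le2^{2^{2^{m+2}}}$.
\end{theorem}

\begin{proof}
A simple path is determined by its edge set and its direction. Hence $d\le m+1+2(2^m-1)\le2^{m+2}-3$, and Lemma~\ref{short} applies.
\end{proof}

\section{Route programs}\label{prog}

For the lower bounds we need a machine model that is close to \textsc{dsp}. In the following one, a finite control pushes tokens along paths that it cannot see.

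\begin{definition}[Route program]
A route program consists of:
\begin{itemize}
\item an acyclic directed graph $H$ in which every arc $(u,v)$ is the only directed path from $u$ to $v$, and a set $\Pi$ of directed paths of $H$, each with at least one arc;
\item a directed graph $F$ without parallel arcs, some of whose nodes are labelled with an arc of $H$. It has an unlabelled start node $t_0$ with no entering arc, and a different unlabelled stop node $t_\infty$ with no leaving arc.
\end{itemize}
Its size is the total number of nodes and arcs of $H$ and $F$. The set $\Pi$ is not counted.
\end{definition}

At the start of each path of $\Pi$ there is an unlimited supply of \emph{tokens} that must follow this path. The \emph{operation} $(u,v)$ chooses a token at $u$ whose path continues with $v$ and advances it to $v$. It cannot be executed if there is no such token. A \emph{run} is a walk in $F$ from $t_0$, together with an execution, in order, of the labels of the nodes it visits. It is \emph{accepting} if it ends at $t_\infty$.

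A \emph{counter program} is a route program in which $H$ is a disjoint union of paths $(u,v,w)$ and $\Pi$ consists of these paths. Each path is a counter $\gamma$, whose value is the number of tokens at $v$. We write $\inc\gamma$ for $(u,v)$ and $\dec\gamma$ for $(v,w)$. Counters start at zero and cannot become negative, so these programs are vector addition systems with states and unit updates.

\begin{theorem}[{\cite{lipton}; see \cite[Section 7]{esparza}}]\label{liptonhard}
Deciding whether a counter program has an accepting run is \textsc{expspace}-hard under polynomial-time reductions.
\end{theorem}

We also need Lipton's long runs. We recall the construction because its linear size matters.

\begin{lemma}[\cite{lipton}]\label{long}
For each $r\ge1$ there is a counter program of size $O(r)$ that has an accepting run, and all of whose accepting runs have at least $2^{2^r}$ operations.
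\end{lemma}

\begin{proof}
Put $n_i:=2^{2^i}$. For $0\le i<r$, \emph{level} $i$ consists of counters $p_i,\bar p_i,q_i,\bar q_i$. It is \emph{ready} if $p_i=q_i=n_i$ and $\bar p_i=\bar q_i=0$. Write $p\to\bar p$ for ``$\dec p;\ \inc\bar p$'', and let \textbf{loop} repeat its body any number of times. For a sequence $\alpha$ of at most two operations, let $\Rep_0(\alpha)$ be ``$\alpha;\alpha$'' and let $\Rep_{i+1}(\alpha)$ be
\[
\textbf{loop}\,\bigl\{\,p_i\to\bar p_i;\ \textbf{loop}\,\{\,q_i\to\bar q_i;\ \alpha\,\};\ \Rep_i(\bar q_i\to q_i)\,\bigr\};\ \Rep_i(\bar p_i\to p_i).
\]
Suppose that the levels below $i$ are ready and that $\alpha$ does not touch them. We claim that each completed execution of $\Rep_i(\alpha)$ performs $\alpha$ exactly $n_i$ times and has no other net effect, and that one exists if $\alpha$ can be performed $n_i$ times in a row. This is clear for $i=0$. In $\Rep_{i+1}(\alpha)$ the inner loop can run at most $n_i$ times. By induction, the call after it can be completed exactly when the loop has run $n_i$ times, and it then restores $q_i$ and $\bar q_i$. The same holds for the outer loop, so $\alpha$ is performed $n_i^2=n_{i+1}$ times.

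The main program calls $\Rep_i(\inc p_i;\inc q_i)$ for $i=0,\dots,r-1$, which makes all levels ready. It then calls $\Rep_r(\inc\gamma)$ for a further counter $\gamma$.

We keep a single copy of each $\Rep_i$. It is called from at most three places, and never again before it returns. Give each place a counter, which is incremented at the call and decremented on return to that place. During a call exactly one of these counters is positive. The copy selects the right $\alpha$ by decrementing this counter and incrementing it again. Each copy thus has constant size.
\end{proof}

Since $\Pi$ does not count towards the size, a large program can be stored in it.

\begin{lemma}\label{compress}
For every counter program with at most $2^k$ nodes in its graph $F$, where $k\ge2$, there is a route program of size $O(k)$ with the following properties. It has an accepting run if and only if the counter program has one. Each of its accepting runs has at least as many operations as some accepting run of the counter program.
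\end{lemma}

\begin{proof}
Label the unlabelled nodes of $F$, other than $t_0$ and $t_\infty$, with the increment of a dummy counter. This only adds operations to the runs. Identify the nodes with distinct words in $\{0,1\}^k$.

A \emph{diamond} consists of two internally disjoint paths of two arcs with the same ends, its sides $0$ and $1$. The new graph $H$ consists of two disjoint chains $X$ and $Y$, each made of $2k$ diamonds in series. Their midpoints cut them into halves $X_1,X_2$ and $Y_1,Y_2$. A path through a whole chain is described by a pair of words $(t,t')$, one for each half. The set $\Pi$ contains:
\begin{itemize}
\item in $X$, the path $(t,t')$ for every arc $(t,t')$ of $F$;
\item in $Y$, the path $(t,t')$ whenever $t$ increments a counter and $t'$ either decrements the same counter or is $t_\infty$.
\end{itemize}

A \emph{sweep} of a set of halves does the following for $i=1,\dots,k$: it chooses a bit and then, in each of these halves, executes the two arcs on that side of the $i$-th diamond. The chosen bits form the \emph{word} of the sweep. The new program first sweeps $\{X_1\}$ with the fixed word $t_0$. It then makes any number of sweeps of $\{X_1,X_2,Y_1\}$ or $\{X_1,X_2,Y_2\}$, with arbitrary words. Finally it sweeps $\{X_2\}$ with the fixed word $t_\infty$. This takes $O(k)$ nodes and arcs.

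By induction, no token is in the interior of a half between two sweeps. So in each of its halves a sweep carries a single token from one end to the other, and the path of this token agrees there with the word of the sweep. Since $k\ge2$, a token carried through $X_2$ was at the midpoint before the sweep. Between consecutive sweeps there is thus exactly one token $(t,t')$ at the midpoint of $X$, where $t$ is the word of the previous sweep and $t'$ must be the word of the next. Hence the words of an accepting run form a walk from $t_0$ to $t_\infty$ in $F$.

Let $t$ be an inner node of this walk, so $t\ne t_\infty$. If its sweep uses $Y_1$, then $t$ is labelled $\inc\gamma$ for some $\gamma$. The sweep then brings to the midpoint of $Y$ a token whose first word increments $\gamma$. If the sweep uses $Y_2$, then $t$ is labelled $\dec\gamma$ for some $\gamma$, and the sweep removes such a token. So no counter becomes negative, and the walk is an accepting run of the counter program. Each of its operations corresponds to a different sweep.

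Conversely, take an accepting run of the counter program and match its decrements with distinct earlier increments of the same counters. Make one sweep for each node visited. In $X_1$, use the token of the next arc of the run. In $Y_1$, use the token whose second word is the matched decrement, or $t_\infty$ if there is none. All sweeps can then be executed.
\end{proof}

\section{Running a program with one unit vertex}\label{sim}

We now turn a route program into an instance with a single free slot, the \emph{hole}. When an item moves from $q$ to $p$, the hole \emph{steps} from $p$ to $q$, written $p\to q$. The hole starts at a unit vertex $z$. When it leaves $z$ it pulls in an item, and it can only come back from the follower on that item's route. This is the memory that makes the hole obey the program. A second device ensures that the network can be emptied only if the program has accepted.

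Fix a route program. Subdivide every arc of $F$ with an unlabelled node, and append a new stop node to the old one by an arc $f^*$. This multiplies the size by a constant and does not change the operations of the accepting runs. Now \emph{$F$ has no loops, and no arc joins two labelled nodes}.

The network $G$ has two vertices $z$ and $g$, the nodes of $H$, four vertices $s_t,a_t,c_t,w_t$ for each node $t$ of $F$, and two vertices $a_f,c_f$ for each arc $f$ of $F$. Put $y:=a_{f^*}$. The \emph{link} $p\Rightarrow q$ is the route $(q,p,g)$; its purpose is to allow the step $p\to q$. We use the following routes.
\begin{itemize}
\item[(R1)] Each path of $\Pi$, followed by $g$. These items play the tokens.
\item[(R2)] $(s_t,a_t,z,c_t,w_t,g)$ for each node $t$ of $F$. These are the \emph{control items} of $t$.
\item[(R3)] $(a_f,z,c_f,g)$ for each arc $f$ of $F$.
\item[(R4)] The links
\[
\begin{array}{ll}
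a_t\Rightarrow c_t &\text{for each unlabelled node } t,\\
a_t\Rightarrow v,\quad u\Rightarrow c_t &\text{for each node $t$ with label } (u,v),\\
a_f\Rightarrow a_t,\quad s_t\Rightarrow w_{t'},\quad c_{t'}\Rightarrow c_f &\text{for each arc } f=(t',t).
\end{array}
\]
\item[(R5)] $(p,g)$ for each vertex $p\notin\{z,g,y\}$.
\item[(R6)] $(g,z,y)$.
\item[(R7)] $(c_{t_0},w_{t_0},g)$. We regard this as a control item of $t_0$ that has reached $c_{t_0}$.
\end{itemize}
All routes are simple. The edges of $G$ are those used by the routes. So $G$ is connected, and its number of edges is linear in the size of the program, whatever $\Pi$ is.

\begin{definition}[Admissible instance]
An instance on $G$ is admissible if $z$ is an empty unit vertex, all other vertices are full, all routes belong to the list above, and exactly one item has route (R7).
\end{definition}

For $N\ge2$, let $I_N$ be the admissible instance with $N$ items on each of the routes (R1)--(R6). Every vertex other than $z$ holds at least $N$ items. So $z$ is the only unit vertex, and $I_N$ is wise. Let $I'_N$ be obtained from $I_N$ by deleting all items at $c_{t_0}$ except (R7), together with their slots. It is admissible, and its unit vertices are $z$ and $c_{t_0}$.

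\begin{lemma}\label{sound}
If an admissible instance with $M$ items of type (R2) is safe, then the program has an accepting run with at most $M$ operations.
\end{lemma}

\begin{proof}
Take a sequence of moves that delivers all items. Consider its prefix up to, and not including, the first move of an item out of $g$. During the prefix $g$ is full and the items (R6) stay there, so nothing is delivered and there is exactly one hole. The move after the prefix enters $z$, so the prefix ends with the hole at $z$. It therefore splits into \emph{rounds}, each of which leads the hole from $z$ to its next visit of $z$. The only possible steps in the prefix are those of the links (R4) and the following:
\[
\begin{array}{ll}
v\to u\ \text{ for an arc $(u,v)$ of $H$} &\text{by an item (R1)},\\
a_t\to s_t,\quad z\to a_t,\quad c_t\to z,\quad w_t\to c_t &\text{by a control item of } t,\\
z\to a_f,\quad c_f\to z &\text{by an item (R3)}.
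\end{array}
\]

\smallskip
{\bf Claim.} \emph{In each round the hole follows one of the walks}
\[
\begin{array}{ll}
z,\ a_t,\ c_t,\ z &\text{\emph{for an unlabelled node} } t,\\
z,\ a_t,\ v,\ u,\ c_t,\ z &\text{\emph{for a node $t$ with label} } (u,v),\\
z,\ a_f,\ a_t,\ s_t,\ w_{t'},\ c_{t'},\ c_f,\ z &\text{\emph{for an arc} } f=(t',t).
\end{array}
\]
We call these the \emph{round of $t$} and the \emph{round of $f$}.

To prove the claim, note that the hole first reaches $a_t$ for some node $t$, either directly or through $a_f$ for an arc $f$ entering $t$. To return to $z$ it must then reach $c_{t'}$ for some node $t'$. By the list of steps, there are only three ways to do so:
\begin{itemize}
\item[(a)] $a_t\to c_t$, where $t'=t$ is unlabelled;
\item[(b)] $a_t\to v\to\dots\to u\to c_{t'}$, backwards along a directed path of $H$, possibly without arcs. Here $t$ and $t'$ are labelled, $v$ is the head of the label of $t$, and $u$ is the tail of the label of $t'$;
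\item[(c)] $a_t\to s_t\to w_{t'}\to c_{t'}$, where $(t',t)$ is an arc of $F$.
\end{itemize}
From $c_{t'}$ the hole goes to $z$, either directly or through $c_{f'}$ for an arc $f'$ leaving $t'$.

Suppose that the round begins with $z\to a_t$. The only item in $z$ then has follower $c_t$, so the round ends with $c_t\to z$, and $t'=t$. Case (c) is impossible because $F$ has no loops. In case (b), $(u,v)$ is the label of $t$, and this arc is the only path from $u$ to $v$ in $H$.

Suppose instead that the round begins with $z\to a_f$. It then ends with $c_f\to z$, so $f=(t',t)$. Case (a) is impossible because $f$ is not a loop, and case (b) because $f$ does not join two labelled nodes. This proves the claim.

\smallskip
Call a control item of $t$ \emph{active} if it is at $a_t$ or at $c_t$. Initially the only active item is (R7), at $c_{t_0}$. The round of an arc $(t',t)$ needs an active item at $c_{t'}$. It moves this item to $w_{t'}$ and brings a new control item from $s_t$ to $a_t$. The round of a node $t$ needs an active item at $a_t$. It moves this item to $c_t$ and, if $t$ is labelled, advances one item (R1) along the label. There are no other moves of control items or of items (R1).

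So between rounds there is exactly one active item. The rounds alternate between arcs and nodes and describe a run of the program. Each operation of this run uses a different item (R2).

It remains to show that the round of $f^*$ occurs. If it does not, the hole never visits $y$ in the prefix. Then $y$ still holds exactly its initial items, all of which have route $(y,z,c_{f^*},g)$. The move after the prefix puts into $z$ an item (R6), whose follower is then $y$. Now $\{z,y\}$ is a strong deadlock set, which contradicts the choice of the sequence.
\end{proof}

\begin{lemma}\label{complete}
If the program has an accepting run, then $I_N$ and $I'_N$ are safe for all sufficiently large $N$.
\end{lemma}

\begin{proof}
Let the run follow the walk $t_0,f_1,t_1,\dots,f_\ell,t_\infty$, where $f_\ell=f^*$, and let $N\ge2\ell$. Perform the rounds of $f_1,t_1,f_2,\dots,t_{\ell-1},f_\ell$, moving the items (R1) as the run moves its tokens. Each round finds the active item that it needs. It also takes at most one previously unmoved item from each route, so the supplies suffice. Of the items initially at $c_{t_0}$, only (R7) is used, because no arc enters $t_0$.

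Every vertex $p\notin\{z,g\}$ now holds an item with remaining route $(p,g)$. For $p=c_{t_0}$ it was left by the link $c_{t_0}\Rightarrow c_{f_1}$, for $p=y$ by the link $y\Rightarrow a_{t_\infty}$, and otherwise it is an item (R5). Move an item from $g$ to $z$, so that $g$ becomes free. Deliver one item from each $p\notin\{z,g\}$ at $g$, and then deliver the item in $z$ at $y$. All vertices are now free, and Lemma~\ref{free} applies.
\end{proof}

\subsection{The lower bounds}

\begin{theorem}\label{lower}
There is a constant $\varepsilon>0$ such that the following holds for all sufficiently large $m$. On some connected network with at most $m$ edges there are two $K$-alike instances, one safe and one bound to deadlock, that are both wise, have exactly one unit vertex and have exactly one free slot. They can be chosen to satisfy either of the following:
\begin{itemize}
\item[(i)] $K\ge2^{2^{2^{\varepsilon m}}}$;
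\item[(ii)] $K\ge2^{2^{\varepsilon m}}$, and there are at most $m$ distinct routes, each with at most five edges.
\end{itemize}
\end{theorem}

\begin{proof}
Let $r$ be large and put $K:=2^{2^{r-1}}$. For (ii), apply the construction to the program of Lemma~\ref{long}. The network has $O(r)$ edges and $O(r)$ distinct routes, each with at most five edges. For (i), first compress that program by Lemma~\ref{compress}. The network then has $O(\log r)$ edges.

In both cases the program has an accepting run, and every accepting run has at least $2^{2^r}=K^2$ operations. The instance $I_K$ has $K\,|V(F)|<K^2$ items (R2), so it is bound to deadlock by Lemma~\ref{sound}. By Lemma~\ref{complete}, $I_N$ is safe for some $N\ge K$, and $I_N$ is $K$-alike to $I_K$. Given $m$, we may take $r=2^{\Omega(m)}$ in case (i) and $r=\Omega(m)$ in case (ii).
\end{proof}

By Theorems~\ref{upper} and~\ref{lower}, the largest cutoff of a connected network with at most $m$ edges is $2^{2^{2^{\Theta(m)}}}$. The instances in (ii) have dimension $O(m)$, so that bound matches Lemma~\ref{short}. In all these instances $V\setminus\{z\}$ is a weak deadlock set. Whether it signals a real deadlock depends only on $N$.

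\begin{remark}\label{linear}
Suppose that a Boolean combination of linear inequalities in the count vector decides the safety of all the instances $I_N$ in the proof above. Let its coefficients and constant terms be integers of absolute value at most $B$. The count vector of $I_N$ has two entries equal to $1$, and the others are $0$ or $N$. Each inequality thus compares $\alpha N$ with $\beta$ for integers $\alpha,\beta$ with $|\beta|\le3B$, and its truth value is the same for all $N>3B$. Hence $B\ge K/3$. Even with the few short routes of (ii), some number in the description has $2^{\Omega(m)}$ digits.
\end{remark}

\begin{theorem}\label{expspace}
For each fixed $K\ge1$, deciding whether an instance on a general network is $K$-forced is \textsc{expspace}-complete. Hardness holds with a single free slot and routes of at most five edges. For $K\ge2$ it holds for wise instances with one unit vertex. For $K=1$ it holds for instances with two unit vertices, one of them occupied.
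\end{theorem}

\begin{proof}
The dimension $d$ is at most the length of the input. Put $M:=\max(K,2^{2^{d+3}})$. Suppose that some $K$-alike instance is safe. Truncating its count vector at $M$ does not change its unit vertices, and by Lemma~\ref{short} gives another safe $K$-alike instance. A nondeterministic algorithm can guess this vector and then guess, one at a time, fewer than $M$ moves that make all vertices free. It stores $d$ numbers of $O(\log M)$ bits. Membership follows from Savitch's theorem and the closure of \textsc{expspace} under complement.

For hardness, apply the construction to a given counter program. This takes polynomial time, and all routes have at most five edges. If $K\ge2$, output $I_K$. Every instance that is $K$-alike to $I_K$ is admissible, because truncation at $K$ preserves the information that (R7) occurs exactly once. These instances include $I_N$ for all $N\ge K$. If $K=1$, output $I'_2$. Every instance that is $1$-alike to $I'_2$ is admissible, because (R7) now starts at a unit vertex. These instances include $I'_N$ for all $N\ge2$.

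In both cases, by Lemmas~\ref{sound} and~\ref{complete}, the output is $K$-forced if and only if the program has no accepting run. Theorem~\ref{liptonhard} completes the proof.
\end{proof}

By the space hierarchy theorem, $\textsc{pspace}\ne\textsc{expspace}$. So every sufficient condition for deadlock that counts up to $K$ and can be tested in polynomial space misses some $K$-forced instance.

\section{Concluding Remarks}\label{end}

On trees, weak deadlock sets and their latent version give all that a sufficient condition for deadlock can give without counting. On a general network a finite description of the safe instances still exists, but it may have to count to a triply exponential number, even for wise states with one unit vertex. The following questions remain open.

\begin{enumerate}
\item What is the largest cutoff of a tree with $m$ edges, when states need not be wise? A tree has dimension at most $(m+1)^2$, so Lemma~\ref{short} gives $2^{2^{O(m^2)}}$. Our simulation does not apply, since each round follows a cycle through $z$.
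\item The vertices $z$ and $g$ have large degree. Does Theorem~\ref{lower} hold for planar networks of bounded degree, which are closer to railway layouts?
\item What is the complexity of recognizing $1$-forced \emph{wise} instances on general networks? For $K=1$ our reduction uses an occupied unit vertex to make the first control item unique.
\end{enumerate}

\end{document}
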